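# Sharp Complexity of the Spectral Conjugate Descent Method with a Small Constant Step-Size on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral conjugate descent method of Liu and Jiang is analyzed on convex quadratics, with its line search replaced by a constant step-size $\alpha$. Let the Hessian have its spectrum in $[\mu,L]$, with $\mu>0$ and $\kappa=L/\mu$, and let the initial gradient have Rayleigh quotient at least $\rho$. Suppose that $0<\varepsilon\le 1/2$, that $\alpha L\le\min\{1/2,\,1/\sqrt{\ln(1/\varepsilon)}\}$, and that $\mu\le\rho\le rL$ for a small absolute constant $r$. We prove that the worst-case number of iterations, over all dimensions, needed to reduce the objective gap by the factor $\varepsilon$ is
$$\frac{\ln(1/\varepsilon)}{\alpha\sqrt{\mu\rho}}+\kappa^{2/3}\ln^{4/3}(1/\varepsilon)$$
up to absolute constant factors. For any fixed $\alpha L<1$, $\varepsilon\le1/2$ and $\rho/L\le r$, the exact order in $\kappa$ is $\kappa^{2/3}$. From such starting points the method therefore accelerates without a line search and without knowing $\mu$, but it does not reach the order $\sqrt\kappa$.

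## 1. Introduction

Conjugate gradient methods are a standard tool for large unconstrained problems
$$\min_{x\in R^n}f(x),\tag{1.1}$$
since they store only a few vectors. With $g_k=\nabla f(x_k)$, a spectral conjugate gradient method [1] has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.2}$$
Zhang et al. [2] combined the Fletcher–Reeves parameter with a $\theta_k$ that guarantees descent. Liu and Jiang [3] then introduced the spectral conjugate descent (SCD) method, in which
$$\theta_k=1-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad 
\beta_k=\begin{cases}-\dfrac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},&\text{if } g_k^Td_{k-1}\le0,\\[2mm] 0,&\text{otherwise.}\end{cases}\tag{1.3}$$
They showed that $g_k^Td_k\le-\|g_k\|^2$ for arbitrary step-sizes, and proved global convergence under the strong Wolfe line search.

Under that line search, the length of $d_k$ plays no role. Indeed, (1.3) makes $d_k/\theta_k$ equal either to $-g_k$ or to the Dai–Yuan direction [4] built from $d_{k-1}$, and the points accepted by a Wolfe search depend only on the search ray. The scaling that distinguishes SCD matters when the step-size is prescribed. Since this scaling gives $d_k$ at least the first-order decrease of $-g_k$, it is natural to use the constant step-size of the gradient method. *Is SCD then faster than the gradient method, and by how much?*

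Several authors have removed the line search from conjugate gradient methods. Sun and Zhang [5] proved global convergence with a step-size given by a formula. Dai [6] did so with constant step-sizes for the Polak–Ribière–Polyak and shortest residual methods. The closest rate estimate is that of Wang and Ye [7, Theorem 2] for the Fletcher–Reeves method with a constant step-size on quadratics. It multiplies the Chebyshev rate by a factor involving the condition number of the matrix of all normalized gradients. These gradients are assumed to be linearly independent and the factor is not bounded in advance, so no iteration bound follows. Other methods have been designed to accelerate without the strong convexity parameter [8, 9]. We know of no published matching bounds of accelerated order for a nonlinear conjugate gradient method with a constant step-size.

In this paper, we answer the question for quadratics. Let $N(\varepsilon)$ be the worst-case iteration count described in the abstract. If $0<\varepsilon\le1/2$, $\alpha L\le\min\{1/2,1/\sqrt{\ln(1/\varepsilon)}\}$ and $\mu\le\rho\le rL$, we prove that
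$$N(\varepsilon)\asymp\frac{\ln(1/\varepsilon)}{\alpha\sqrt{\mu\rho}}+\kappa^{2/3}\ln^{4/3}(1/\varepsilon),\tag{1.4}$$
with absolute implied constants. The second term does not depend on the step-size.

The proof follows the ratio $t_k$ of $\alpha$ to the exact step-size along $d_k$. We show that iteration $k$ is worth about $\sqrt{\alpha\mu t_k}$ in the logarithm of the gap, and that $t_k$ cannot decay faster than $k^{-1/2}$. This gives the exponent $2/3$. One isolated large eigenvalue can force such a decay, and this gives the lower bound.

The rest of the paper has two parts. Section 2 states the algorithm and proves the upper bound. Section 3 constructs problems that attain it.

## 2. Convergence Analysis

We work with the following class of problems.

**Assumption 2.1.** (i) $f(x)=f^*+\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric with spectrum in $[\mu,L]$ and $\mu>0$.

(ii) $g_1\ne0$ and $g_1^TAg_1\ge\rho\|g_1\|^2$, where $\mu\le\rho\le L$.

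The choice $\rho=\mu$ allows every nonoptimal starting point.

**Algorithm 2.2** (SCD with a constant step-size).

*Step 1.* Choose $x_1$ and $\alpha>0$. Put $d_1=-g_1$ and $k=1$.

*Step 2.* Put $x_{k+1}=x_k+\alpha d_k$. If $g_{k+1}=0$, stop, and regard all later iterates as equal to $x_{k+1}$.

*Step 3.* Form $d_{k+1}$ from (1.2) and (1.3), increase $k$ by one, and return to Step 2.

For $0<\varepsilon\le1/2$, let $N(\varepsilon)$ be the least $N$ such that
$$f(x_{N+1})-f^*\le\varepsilon\,(f(x_1)-f^*)$$
for all problems satisfying Assumption 2.1, in all dimensions. Put $\kappa=L/\mu$, $h=\alpha L$ and $\Lambda=\ln(1/\varepsilon)$. The letter $C$ and the symbol $O$ denote absolute constants and bounds, and $\Delta y_k=y_{k+1}-y_k$ for any sequence.

Replacing $f$ by $\alpha f$ and the step-size by $1$ does not change the iterates. **In the lemmas, and in the proofs of the theorems, we therefore take $\alpha=1$, so that $L=h$ and $\mu=h/\kappa$.** Define
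$$a_k=\|g_k\|^2,\quad u_k=\frac{d_k}{a_k},\quad b_k=u_k^TAu_k,\quad t_k=a_kb_k,\quad c_k=g_k^TAu_k,\quad\delta_k=\Delta c_k,$$
$$\rho_k=\frac{g_k^TAg_k}{a_k},\qquad\sigma_k=\frac{\|Au_k\|^2}{b_k},\qquad K_k=t_k(\rho_k+\sigma_k)-c_k^2,$$
$$E_k=g_k^TA^{-1}g_k=2(f(x_k)-f^*),\qquad W_k=E_k\|u_k\|^2,\qquad m_k=-g_k^TA^{-1}u_k.$$
Then $\rho_k,\sigma_k\in[\mu,h]$. The Cauchy–Schwarz inequality and $u_1=-g_1/a_1$ give
$$|c_k|\le\sqrt{ht_k},\qquad|m_k|\le\sqrt{W_k/\mu},\qquad t_1=-c_1=\rho_1,\qquad m_1=W_1.\tag{2.1}$$

The first lemma contains the exact identities on which the analysis rests. The generating function in its proof is modeled on the integrals of billiards in an ellipsoid; see Moser and Veselov [10].

**Lemma 2.3.** *Suppose that Assumption 2.1 holds, $g_k^Tu_k=-1$, $t_k\le1$ and $g_{k+1}\ne0$. Then $\theta_{k+1}=t_k$, $\beta_{k+1}=a_{k+1}/a_k$, $g_{k+1}^Tu_{k+1}=-1$, and*
$$g_{k+1}=g_k+a_kAu_k,\qquad u_{k+1}=u_k-\frac{t_k}{a_{k+1}}g_{k+1},\tag{2.2}$$
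$$\delta_k=t_k(\sigma_k-\rho_{k+1}),\qquad\beta_{k+1}=1+2c_k+t_k\sigma_k,\tag{2.3}$$
$$\Delta E_k=-(2-t_k)a_k,\qquad\Delta\|u_k\|^2=\frac{t_k(2-t_k)}{a_{k+1}},\tag{2.4}$$
$$\Delta t_k=-t_k\delta_k,\qquad\Delta K_k=-t_k\Delta(g_k^TA^2u_k),\qquad\Delta W_k=(2-t_k)\Delta m_k.\tag{2.5}$$

*Proof.* We have $g_{k+1}^Td_k=-(1-t_k)a_k\le0$, so the first branch of (1.3) applies. This gives the values of $\theta_{k+1}$ and $\beta_{k+1}$, the recurrences (2.2), and $g_{k+1}^Tu_{k+1}=-1$. Substituting (2.2) in the definitions gives (2.3) and (2.4).

For $z$ outside the spectrum, let $F=(A-zI)^{-1}$, so that $AF=I+zF$. Put
$$P_k=g_k^TFg_k,\qquad M_k=g_k^TAFu_k,\qquad Q_k=u_k^TAFu_k,$$
$$\eta_0=M_k+\tfrac12t_k,\qquad\eta_1=g_{k+1}^TAFu_k-\tfrac12t_k,\qquad\eta_2=M_{k+1}+\tfrac12t_k.$$
The first recurrence in (2.2) gives
$$\eta_1-\eta_0=a_kzQ_k,\qquad\Delta P_k=a_k(\eta_0+\eta_1).$$
With $s=t_k/a_{k+1}$, the second gives
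$$\eta_2-\eta_1=-szP_{k+1},\qquad\Delta Q_k=-s(\eta_1+\eta_2).$$
Hence $\eta_2^2-\eta_0^2=zQ_k\Delta P_k+zP_{k+1}\Delta Q_k=z\Delta(P_kQ_k)$. For $D_k=M_k^2-zP_kQ_k$, this reads
$$\Delta D_k=-t_k\Delta M_k.\tag{2.6}$$
As $z\to\infty$, up to terms of order $z^{-3}$,
$$D_k=-\frac{t_k}z-\frac{K_k}{z^2},\qquad M_k=-\frac{c_k}z-\frac{g_k^TA^2u_k}{z^2}.$$
As $z\to0$, up to terms of order $z^2$,
$$D_k=1+z(2m_k-W_k),\qquad M_k=-1-zm_k.$$
Comparing coefficients in (2.6) proves (2.5). □

The next lemma shows that the hypotheses of Lemma 2.3 persist.

**Lemma 2.4.** *Suppose that Assumption 2.1 holds and $h\le1$, and put $T_k=t_ke^{c_k}$. As long as the gradients are nonzero, $g_k^Tu_k=-1$ and*
$$t_k\le h,\qquad(1-\delta_k^2)T_k\le T_{k+1}\le e^{-\delta_k^2/4}T_k.\tag{2.7}$$

*Proof.* We use induction, starting from $t_1=\rho_1\le h$. If $t_k\le h$, then Lemma 2.3 applies, and $|\delta_k|<1$ by (2.3). By (2.5), $T_{k+1}/T_k=(1-\delta_k)e^{\delta_k}$. The bounds on this ratio follow from $e^\delta\ge1+\delta$ and
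$$\ln(1-\delta)+\delta=-\int_0^\delta\frac{s\,ds}{1-s}\le-\frac{\delta^2}4\qquad(|\delta|<1).$$
Moreover, $t_{k+1}=t_k(1-\delta_k)\le2$, and (2.1) gives
$$t_{k+1}e^{-\sqrt{ht_{k+1}}}\le T_{k+1}\le T_1=t_1e^{-t_1}\le he^{-h}.$$
The function $se^{-\sqrt{hs}}$ is strictly increasing on $[0,2]$ and equals $he^{-h}$ at $s=h$. Thus $t_{k+1}\le h$. □

**Remark 2.5.** For $h\le1$ we now have
$$|c_k|\le h,\qquad e^{-1}\le t_k/T_k\le e,\qquad|\delta_k|\le ht_k,\qquad\|\Delta g_k\|\le\sqrt{ht_k}\,\|g_k\|.\tag{2.8}$$
In particular, the algorithm does not stop while $t_k<1$. Also $E_{k+1}\le E_k-a_k\le(1-\mu)E_k$, so $N(\varepsilon)$ is finite. The condition $h\le1$ is necessary: for $h>1$ and $f(x)=hx^2/2$, induction gives $d_k=-h^{k-1}g_k$ and $g_{k+1}=(1-h^k)g_k$, which diverges.

The convergence proofs in [3, 4] bound the growth of $\|u_k\|$ from above. Here this growth is useful, because the product $W_k=E_k\|u_k\|^2$ can be controlled.

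**Lemma 2.6.** *Under the hypotheses of Lemma 2.4, $W_j\le(4/\mu)(E_1/E_j)^{8h^2}$ whenever $g_j\ne0$.*

*Proof.* By (2.7) and (2.8), $0\le t_k-e^{-h}T_k\le2h^2$. Hence the sequence $\omega_k=1/(2-e^{-h}T_k)$ is nonincreasing, lies in $[1/2,1]$, and satisfies
$$0\le\frac1{2-t_k}-\omega_k\le2h^2.$$
Since $\|u_k\|$ increases,
$$\Delta W_k\ge\|u_k\|^2\Delta E_k\ge-W_k\ln(E_k/E_{k+1}).$$
Summation by parts gives $\sum_{k<j}\omega_k\Delta W_k\ge W_j/2-W_1$. From (2.5) we obtain
$$m_j-m_1=\sum_{k<j}\frac{\Delta W_k}{2-t_k}\ge\frac{W_j}2-W_1-2h^2\sum_{k<j}W_k\ln\frac{E_k}{E_{k+1}}.$$
By (2.1), $m_1=W_1$ and $m_j\le W_j/4+1/\mu$. Therefore
$$W_j\le\frac4\mu+8h^2\sum_{k<j}W_k\ln\frac{E_k}{E_{k+1}},$$
and the discrete Gronwall inequality finishes the proof. □

We can now prove the upper bound.

**Theorem 2.7.** *Let $0<h<1$, $\mu\le\rho\le L$ and $0<\varepsilon\le1/2$, and put $\Gamma=\varepsilon^{-4h^2}\Lambda$. Then*
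$$N(\varepsilon)\le C\left[\frac{\Gamma}{\alpha\sqrt{\mu\rho}}+\left(\frac{\kappa\Gamma^2}{1-h}\right)^{2/3}\right].\tag{2.9}$$

*Proof.* The bracket is bounded below by a positive absolute constant. It is therefore enough to bound every $N\ge1$ for which some run has $E_{N+1}>\varepsilon E_1$.

By (2.7) and (2.8),
$$T_{k+1}^{-2}-T_k^{-2}\le\frac{2\delta_k^2}{(1-\delta_k^2)^2T_k^2}\le\frac{2e^2h^2}{(1-h)^2}.$$
Since $t_1\ge\rho$, it follows that $t_k\ge t_*$ for $k\le N$, where
$$\frac1{t_*}=e^2\left(\frac1\rho+\frac{h\sqrt{2N}}{1-h}\right).$$
Lemma 2.6 gives $W_j\le W_*:=4\varepsilon^{-8h^2}/\mu$ for $j\le N+1$. For $1\le i<j\le N+1$, the Cauchy–Schwarz inequality and (2.4) yield
$$(j-i)^2t_*\le\Big(\sum_{k=i}^{j-1}a_{k+1}\Big)\Big(\sum_{k=i}^{j-1}\frac{t_k}{a_{k+1}}\Big)\le E_i\|u_j\|^2\le W_*\frac{E_i}{E_j}.$$
Thus the gap is at least halved by any $p=\lceil\sqrt{2W_*/t_*}\,\rceil$ consecutive iterations among the first $N$. Hence $N<p(1+\log_2(1/\varepsilon))$, and so
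$$N^2\le C\Gamma^2\left(\frac1{\mu\rho}+\frac{\kappa\sqrt N}{1-h}\right).$$
Considering the larger of the two terms gives (2.9). □

**Remark 2.8.** The bound has a local version for nonquadratic functions. Let $f$ be $C^2$ near a stationary point $x^*$, let $A=\nabla^2f(x^*)$ have its spectrum in $[\mu,L]$, and fix $h<1$ and $\varepsilon$. Then $N(\varepsilon)$ iterations reduce the gap by the factor $2\varepsilon$ from every $x_1$ sufficiently near $x^*$ that satisfies Assumption 2.1(ii).

Otherwise, take failing starting points $x^*+s_iy_i$ with $s_i\to0$ and convergent unit vectors $y_i$. The functions $s_i^{-2}(f(x^*+s_ix)-f(x^*))$ and their gradients converge locally uniformly to $x^TAx/2$ and its gradient, and the algorithm commutes with this rescaling. In the limiting run $t_k<1$, so all gradients are nonzero and the test in (1.3) holds strictly. The first $N(\varepsilon)$ rescaled iterations therefore converge to those of the limiting run, which is a contradiction.

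## 3. Worst-Case Examples

In this section, we construct problems that attain both terms of (1.4). Along a run with $h\le1$ and $a_1=1$, (2.2) gives $g_k=R_k(A)g_1$ and $u_k=S_k(A)g_1$, where
$$R_1=1,\quad S_1=-1,\quad R_{k+1}=R_k+a_kzS_k,\quad S_{k+1}=S_k-\frac{t_k}{a_{k+1}}R_{k+1}.\tag{3.1}$$
These are real polynomials in $z$, and $R_k(0)=1$.

The next lemma adapts the classical tridiagonal example [11, Section 2.1]. A bound on the growth of the polynomial takes the place of a bound on its degree.

**Lemma 3.1.** *Let $\nu\ge64\mu$ and $\Sigma\ge0$. There are a symmetric matrix $B$ with spectrum in $[\mu,\nu]$ and a unit vector $v$ with $v^TBv=\nu/4$ that have the following property. If $R$ is a real polynomial with $R(0)=1$ and $|R(z)|\le e^\Sigma$ for all complex $|z|\le2\nu$, then*
$$\|R(B)v\|_*^2\ge\tfrac45\exp\!\big(-60(\Sigma+1)\sqrt{\mu/\nu}\big)\|v\|_*^2,\qquad\text{where }\|w\|_*^2=w^TB^{-1}w.\tag{3.2}$$

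*Proof.* Put $q=1-2\sqrt{\mu/\nu}\ge3/4$ and $j=\lceil3\Sigma+9\rceil$. Let $G$ be the $n\times n$ upper bidiagonal matrix with diagonal $1$ and superdiagonal $-q$. Take $B=(\nu/4)G^TG$ and $v=e_1$. The singular values of $G$ lie in $[1-q,1+q]$, so $B$ and $v$ are admissible. Also
$$\|w\|_*=2\nu^{-1/2}\|G^{-T}w\|,\qquad G^{-T}v=(1,q,\dots,q^{n-1})^T.$$
Let $p$ be the Taylor polynomial of $R$ of degree $j$ at $0$. Then $p(B)v=v+By$, where $y$ and $Gy$ are supported on the first $j$ coordinates. Hence, for $n$ large in terms of $q$ and $j$,
$$\frac{\|p(B)v\|_*^2}{\|v\|_*^2}\ge\frac{q^{2j}-q^{2n}}{1-q^{2n}}\ge(0.95\,q^j)^2.$$
On $[0,\nu]$, Cauchy's estimates give
$$|R-p|\le e^\Sigma2^{-j}\le e^\Sigma(2/3)^jq^j\le0.05\,q^j.$$
Thus $\|R(B)v\|_*\ge0.9\,q^j\|v\|_*$. Finally, $q\ge\exp(-3\sqrt{\mu/\nu})$ and $j\le10(\Sigma+1)$. □

The main step is to show that one additional large eigenvalue makes $R_k$ grow slowly on this disk.

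**Lemma 3.2.** *There are absolute constants $r\in(0,1/20]$ and $C_0\ge1$ with the following property. Let $0<h\le1$ and $0<\nu\le rh$. Let $B$ be symmetric with spectrum in $(0,\nu]$, and let $v$ be a unit vector with $v^TBv=\nu/4$. For the run with*
$$A=\operatorname{diag}(h,B),\qquad g_1=\big(\sqrt r,\ \sqrt{1-r}\,v\big),\tag{3.3}$$
*and for $1\le N\le(h\nu)^{-2}$, we have $|R_{N+1}(z)|\le\exp\big(C_0/(h^2\nu)\big)$ on $|z|\le2\nu$.*

*Proof.* All constants below are independent of $r$, which is taken sufficiently small. Since $T_1\le t_1\le2rh$, we have $t_k\le6rh$ for all $k$, and the run does not stop.

Let $\bar g_k,\bar u_k$ be the components of $g_k,u_k$ in the block $B$, and put
$$\bar a_k=\|\bar g_k\|^2,\qquad\bar b_k=\bar u_k^TB\bar u_k,\qquad\bar c_k=\bar g_k^TB\bar u_k,\qquad J_k=\bar a_k\bar b_k\le t_k.$$
We prove by induction on $N\le(h\nu)^{-2}$ that
$$\nu/8\le J_k\le\nu/2\qquad(1\le k\le N).\tag{3.4}$$
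This holds for $N=1$, because $J_1=(1-r)^2\nu/4$. Assume (3.4). Parts (a)–(d) extend it to $k=N+1$, and part (e) deduces the lemma from it.

*(a) An approximation of $J_k$.* Put $\Phi_k=t_k-K_k/h$. Using $(c_k-\bar c_k)^2=h(a_k-\bar a_k)(b_k-\bar b_k)$, we find
$$\begin{aligned}h\Phi_k&=t_k(h-\rho_k-\sigma_k)+c_k^2\\&=hJ_k-b_k\bar g_k^TB\bar g_k-a_k\|B\bar u_k\|^2+\bar c_k^2+2(c_k-\bar c_k)\bar c_k.\end{aligned}\tag{3.5}$$
Here $\bar c_k^2\le\nu J_k$ and $|c_k-\bar c_k|\le\sqrt{ht_k}$. Each of the three middle terms of the last line is at most $\nu t_k$ in modulus. Thus, for every $k$,
$$|\Phi_k-J_k|\le C\sqrt r\,(\nu+J_k).\tag{3.6}$$
In particular, $\Phi_k\ge0$ for $k\le N$.

*(b) Estimates for one iteration.* Let $k\le N$, and suppose that $t_k\ge8\nu$. Then $(\bar a_k/a_k)(\bar b_k/b_k)\le1/16$, so one of the two factors is at most $1/4$. Hence $\max\{\rho_k,\sigma_k\}\ge3h/4$. Since $\Phi_k\ge0$, (3.5) gives
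$$c_k^2\ge t_k\big(h/2-|\rho_k-\sigma_k|\big).$$
The last inequality in (2.8) implies $|\rho_{k+1}-\rho_k|\le C\sqrt r\,h$. Together with (2.3), this proves
$$c_k^2+|\delta_k|\ge ht_k/4\qquad\text{if }k\le N\text{ and }t_k\ge8\nu.\tag{3.7}$$

For every $k\le N$, (3.4) gives
$$\|\Delta\bar g_k\|\le a_k\sqrt{\nu\bar b_k}=a_k\bar b_k\sqrt{\nu/J_k}\,\|\bar g_k\|\le3t_k\|\bar g_k\|.\tag{3.8}$$
Put $\ell_k=\ln(a_k/\bar a_k)$. By (2.3), (3.4) and (3.8),
$$1\le e^{\ell_k}=\frac{a_k\bar b_k}{J_k}\le\frac{8t_k}\nu,\qquad\Delta\ell_k=2c_k+O(t_k)\qquad(k\le N).\tag{3.9}$$

*(c) Decay of $t_k$.* Let $\tau$ range over those numbers $2^{-i}T_1$, $i\ge0$, that are at least $50\nu$, and put
$$I_\tau=\{k\le N:\ \tau/2<T_k\le\tau\}.$$
By (2.7), $I_\tau$ is an interval and $\sum_{I_\tau}\delta_k^2\le4\ln2+1$. On $I_\tau$ we have $8\nu\le\tau/(2e)\le t_k\le e\tau$. Every index $k\le N$ outside these intervals has $t_k\le150\nu$.

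Let $\varphi$ be either of the functions
$$\varphi(\ell)=\ell,\qquad\varphi(\ell)=(\nu/\tau)e^\ell-e^{-\ell}.$$
Write $\varphi_k=\varphi(\ell_k)$, $\varphi_k'=\varphi'(\ell_k)>0$ and $w_k=|\varphi_k|+\varphi_k'$. Both functions satisfy $|\varphi''|\le\varphi'$. Taylor's formula and (3.9) therefore give, on $I_\tau$,
$$\Delta\varphi_k=\varphi_k'\,(2c_k+O(t_k)),\qquad|\varphi_{k+1}|\le w_k.$$
Using $|c_k|\le\sqrt{6r}\,h$ and then (3.7), we obtain
$$\begin{aligned}\Delta(c_k\varphi_k)&=c_k\Delta\varphi_k+\delta_k\varphi_{k+1}\\&\ge(2c_k^2-C\sqrt r\,ht_k)\varphi_k'-|\delta_k|w_k\\&\ge\tfrac14ht_k\varphi_k'-3|\delta_k|w_k.\end{aligned}$$
The sum of the left side over a nonempty $I_\tau$ is at most $2\max_{I_\tau}w_k$. By the Cauchy–Schwarz inequality,
$$h\tau\sum_{I_\tau}\varphi_k'\le C\Big(\sum_{I_\tau}w_k^2\Big)^{1/2}.$$
For the first function, (3.9) gives $w_k\le C\ln(\tau/\nu)$. For the second, it gives $w_k\le2\varphi_k'\le C$, and hence $w_k^2\le C\varphi_k'$. Consequently,
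$$|I_\tau|\le\frac{C\ln^2(\tau/\nu)}{(h\tau)^2},\qquad\sum_{I_\tau}\Big(\frac\nu\tau e^{\ell_k}+e^{-\ell_k}\Big)\le\frac C{(h\tau)^2}.\tag{3.10}$$
The first estimate yields
$$\sum_{k\le N}t_k\le C\sum_\tau\frac{\ln^2(\tau/\nu)}{h^2\tau}+150N\nu\le\frac C{h^2\nu}.\tag{3.11}$$

*(d) Near conservation of $\Phi_k$.* Let $H=A-A^2/h=\operatorname{diag}(0,B-B^2/h)$, which is positive semidefinite. Put
$$\psi_k=g_k^THu_k,\quad\chi_k=g_k^TAHu_k,\quad X_k=a_ku_k^TAHu_k,\quad Y_k=\frac{g_k^THg_k}{a_k},$$
and $Z_k=X_k+t_kY_{k+1}$. From (2.5) and (2.2),
$$\Delta\Phi_k=-t_k\Delta\psi_k,\qquad\Delta\psi_k=X_k-t_kY_{k+1},\qquad|\Delta\chi_k|\le\nu Z_k.$$
With $\hat\chi_k=g_{k+1}^TAHu_k$, (2.2) also gives
$$X_{k+1}=\beta_{k+1}X_k-t_k(\hat\chi_k+\chi_{k+1}),\qquad\beta_{k+1}Y_{k+1}=Y_k+\chi_k+\hat\chi_k.$$
Eliminating $\hat\chi_k$, we get the exact identity
$$(\beta_{k+1}-1)\Delta\psi_k=\Delta X_k+t_k\Delta Y_k+t_k\Delta\chi_k.$$
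By (2.1), (2.3) and (2.5),
$$t_k=T_ke^{-c_k}=T_k\big(1-\tfrac12(\beta_{k+1}-1)\big)+O(ht_k^2),$$
$$t_k\Delta Y_k=\Delta(t_kY_k)+\delta_kt_kY_{k+1}.$$
Since $|\delta_k|\le ht_k$ and $\nu\le h$, these relations combine to give
$$\Delta\Phi_k=-T_k\Delta V_k+O(ht_k^2Z_k),\qquad V_k=\psi_k-\tfrac12(X_k+t_kY_k).\tag{3.12}$$

We now sum (3.12) over $k\le N$. We have
$$0\le X_k\le\nu J_ke^{\ell_k}\le\nu t_k,\qquad0\le Y_k\le\nu e^{-\ell_k},$$
and so $Z_k\le2\nu t_k$. Also $|\psi_k|\le\sqrt{\nu J_k}\le\nu$ for $k\le N$, and $|\psi_{N+1}|\le\nu+Z_N$. Thus $|V_k|\le4\nu$ for $k\le N+1$. Since $T_k$ is nonincreasing, summation by parts gives
$$\Big|\sum_{k\le N}T_k\Delta V_k\Big|\le8T_1\nu\le16r\nu.$$
On $I_\tau$, the same bounds and (3.9) give $Z_k\le C\nu\tau\big((\nu/\tau)e^{\ell_k}+e^{-\ell_k}\big)$. Hence, by the second estimate in (3.10),
$$\sum_{k\le N}ht_k^2Z_k\le C\sum_\tau\frac{\nu\tau}h+CNh\nu^4\le Cr\nu.$$
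Therefore $|\Phi_{N+1}-\Phi_1|\le Cr\nu$. Now (3.6) gives
$$|J_{N+1}-\nu/4|\le C\sqrt r\,(\nu+J_{N+1}).$$
For small $r$ this implies $\nu/8\le J_{N+1}\le\nu/2$, which completes the induction.

*(e) Growth of the polynomials.* Fix $|z|\le2\nu$, and let $\xi_k=\max\{|R_k(z)|,\ \bar a_k|S_k(z)|\}$, so that $\xi_1=1$. By (3.1), (3.8) and (3.9),
$$|R_{k+1}|\le(1+16t_k)\xi_k,$$
$$\bar a_{k+1}|S_{k+1}|\le\big[(1+3t_k)^2+t_k(1+16t_k)\big]\xi_k\le(1+16t_k)\xi_k.$$
Thus $\xi_{N+1}\le\exp(16\sum_{k\le N}t_k)$, and (3.11) proves the lemma. □

The two lemmas give the lower bound.

**Theorem 3.3.** *Let $r$ be the constant of Lemma 3.2. If $0<h\le1$, $\mu\le\rho\le rL$, $0<\varepsilon\le1/2$ and $h^2\Lambda\le\kappa$, then*
$$N(\varepsilon)\ge\frac1C\left(\frac\Lambda{\alpha\sqrt{\mu\rho}}+\kappa^{2/3}\Lambda^{4/3}\right).\tag{3.13}$$

*Proof.* Write $N=N(\varepsilon)$. We first show that
$$N\ge\frac{\Lambda}{C\sqrt{\mu\rho}}.\tag{3.14}$$
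If $\rho\le10^4\mu$, take the one-dimensional problem $A=\rho$. There $d_k=-g_k$ and $E_{k+1}=(1-\rho)^2E_k$. Hence $N\ge\Lambda/(3\rho)$, which implies (3.14).

Otherwise, apply Lemma 3.1 with $\nu=4\rho\le h/5$ and $\Sigma=6\nu N$, and take $A=B$ and $g_1=v$. Assumption 2.1 holds. Lemma 2.4 and (2.8), with $\nu$ in place of $h$, give $t_k\le\nu$ and $a_{k+1}/a_k\le(1+\nu)^2$. By (3.1), on $|z|\le2\nu$ the quantity $\max\{|R_k|,a_k|S_k|\}$ grows by a factor of at most $1+6\nu$ per iteration. Thus (3.2) applies to $R_{N+1}$. Since $E_{N+1}\le\varepsilon E_1$, we obtain
$$\Lambda\le\ln(5/4)+0.3+720N\sqrt{\mu\rho}.$$
As $\Lambda\ge\ln2$, this proves (3.14).

It remains to show that $N^{3/4}\ge\Lambda\sqrt\kappa/C$. Now put $\nu=1/(h\sqrt N)$. There are three cases.

If $\nu>rh$, then $1/h>r^{1/2}N^{1/4}$. Since $\sqrt{\mu\rho}\le h/\sqrt\kappa$, the claim follows from (3.14).

If $\nu<64\mu$, then $N>\kappa^2/(64^2h^4)$, and the claim follows from $h^2\Lambda\le\kappa$.

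If $64\mu\le\nu\le rh$, take $B$ and $v$ from Lemma 3.1 with $\Sigma=C_0/(h^2\nu)\ge1$, and use the problem (3.3). It satisfies Assumption 2.1, because $\rho_1\ge rh\ge\rho$. Moreover,
$$E_1=\frac rh+(1-r)\|v\|_*^2\le\|v\|_*^2,\qquad E_{N+1}\ge(1-r)\|R_{N+1}(B)v\|_*^2.$$
Lemma 3.2 and (3.2) now give
$$\varepsilon\ge\frac{E_{N+1}}{E_1}\ge\frac34\exp\!\big(-120\,\Sigma\sqrt{\mu/\nu}\big)=\frac34\exp\!\Big(-120\,C_0\frac{N^{3/4}}{\sqrt\kappa}\Big).$$
Since $\varepsilon\le1/2$, the claim follows. □

**Corollary 3.4.** *Let $0<\varepsilon\le1/2$ and $\mu\le\rho\le rL$.*

*(i) If $\alpha L\le\min\{1/2,\Lambda^{-1/2}\}$, then (1.4) holds with absolute constants.*

*(ii) If $\alpha L\in(0,1)$, $\varepsilon$ and $\rho/L$ are fixed, then $N(\varepsilon)=\Theta(\kappa^{2/3})$ as $\kappa\to\infty$.*

*Proof.* Combine Theorems 2.7 and 3.3. In (i), note that $\varepsilon^{-4h^2}\le e^4$. □

**Remark 3.5.** In the setting of Corollary 3.4(ii), the gradient method with the same step-size needs order $\kappa$ iterations, while the linear conjugate gradient method needs at most order $\sqrt\kappa$. Some condition on the starting point is unavoidable for acceleration, since (3.13) is at least of order $\kappa$ when $\rho=\mu$.

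We have not determined whether the factor $\varepsilon^{-4h^2}$ in Theorem 2.7 can be removed, or the sharp order for $\rho>rL$. For nonquadratic functions, only the local statement in Remark 2.8 is claimed.
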